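\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{stab}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\title{\LARGE \bf Lower Bounds on the Conservatism of Lur'e-Postnikov-type Lyapunov Functions for Discrete-time Systems with Slope-restricted Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stability criteria for Lur'e systems are commonly sharpened by adding terms that involve the nonlinearity to the Lyapunov function. This paper bounds what such terms can achieve in discrete time, with no restriction on how the function depends on the plant state or on how its decrease is verified. For an explicit second-order plant with poles at a small distance $\epsilon$ from the unit circle, the largest slope that can be certified from $r$ values and integrals of the nonlinearity has exact order $\min\{r\epsilon,\epsilon^{2/3}\}$, while the stability margin has order $\epsilon^{2/3}$. For a fifth-order plant with two nonlinearities, the square of the largest certifiable slope obeys the same law when $r$ counts arbitrary linear functionals of the nonlinearities, and also when $r\ge2$ is the degree of a polynomial dependence on them. Assuming that the nonlinearities are odd changes only the constants. When oddness is not assumed, the last two families are also conservative by any prescribed factor on suitable plants with a single nonlinearity, of orders $24r+2$ and four, respectively.
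\end{abstract}

\section{Introduction}

The absolute stability problem asks whether a linear plant remains stable in feedback with every member of a class of static nonlinearities. Since the work of Lur'e and Postnikov, a principal way to use the time invariance of the nonlinearity has been to build it into the Lyapunov function. This paper asks how much of the nonlinearity such a function must contain to come within a constant factor of the stability margin.

The systems studied are strictly proper,
\begin{equation}
\label{eq:sys}
x_{k+1}=Ax_k+Bp_k,\quad q_k=Cx_k,\quad p_k=-\phi(q_k),
\end{equation}
with $x_k\in\mathbb R^n$, $p_k,q_k\in\mathbb R^{n_q}$, $A$ Schur, and $G(z)=C(zI-A)^{-1}B$. The class $\Phi^\xi$ consists of the diagonal maps with $\phi(0)=0$ whose components have all difference quotients in $[0,\xi]$. Its odd members form $\Phi^\xi_{odd}$. The {\em stability margin} $\xi^*$ is the supremum of those $\xi$ for which (\ref{eq:sys}) is globally asymptotically stable for every $\phi\in\Phi^\xi$.

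Kim and Braatz~\cite{KB} proposed the Lyapunov function
\begin{align}
\label{eq:KB}
V={}&\bar x^TP\bar x+2\sum_j Q_{jj}\int_0^{q_j}\phi_j(\sigma)\,d\sigma\nonumber\\
&+2\sum_j\tilde Q_{jj}\int_0^{q_j}[\xi\sigma-\phi_j(\sigma)]\,d\sigma,
\end{align}
where $\bar x=(x,p,q)$ and $j$ runs over the channels. They reported large improvements over the circle criterion, and further improvements for odd nonlinearities. Related functions appear in~\cite{AHL,DV}, and functions that use a window of several samples appear in~\cite{VL,ZC}.

The known limitations concern particular tests. Pyatnitskii~\cite{Pya} showed that the Popov criterion is not necessary. Phase and duality bounds limit the O'Shea-Zames-Falb multipliers~\cite{WCH,ZCH}, and Kharitenko~\cite{Kha} recently used a finite-window copositive test to certify a system that has no such multiplier. These results leave open whether a more ingenious function of a few terms, verified without the S-procedure, could be nearly exact. The closest work in spirit is that of Ahmadi and Jungers~\cite{AJ}, who showed that switched linear systems can require Lyapunov functions of arbitrarily high complexity in the {\em state}.

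Here the dependence on the state is free, and only the dependence on the {\em nonlinearity} is counted. Theorems~\ref{th:values}--\ref{th:degree} give matching upper and lower bounds, on explicit plants, for three measures of this dependence. Theorem~\ref{th:single} shows that one nonlinearity, not assumed odd, already causes unbounded conservatism for the two most general measures. These appear to be the first bounds of this kind for Lur'e systems.

\section{Limits on Certifiable Stability Margins}

\subsection{Generalized Lur'e-Postnikov Functions}

A {\em certificate} for a class $\Phi$ is any function $V:\mathbb R^n\times\Phi\to\mathbb R$ such that
\[
\Delta V\triangleq V(Ax-B\phi(Cx),\phi)-V(x,\phi)<0
\]
for all $x\ne0$ and $\phi\in\Phi$. Neither positivity nor continuity is required. A certificate is {\em strong} if $c_1|x|^2\le V\le c_2|x|^2$ and $\Delta V\le-c_3|x|^2$ for some $c_1,c_2,c_3>0$, in which case it proves exponential stability. Three families are considered.

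\begin{itemize}
\item $V\in\mathcal V_r$ if $V(x,\phi)$ is a function of $x$ and of $r$ successive {\em readings}, each of the form $\phi_j(s)$ or $\int_0^s\phi_j$. The type of each reading, the channel $j$, and the point $s$ may depend arbitrarily on $x$ and on the earlier readings.
\item $V\in\mathcal L_r$ if the same holds with readings that are arbitrary linear functionals of $\phi$.
\item $V\in\mathcal P_d$ if $V(x,\phi)=\sum_{j=0}^dK_j^x(\phi,\ldots,\phi)$, where the $j$-linear forms $K_j^x$ depend arbitrarily on $x$.
\end{itemize}

The functionals and forms act on the vector space of diagonal Lipschitz maps that vanish at zero. The function (\ref{eq:KB}) lies in $\mathcal V_{2n_q}\cap\mathcal P_2$. A function of the states, values, and integrals over a window of $N$ samples, as in~\cite{Kha,VL,ZC}, lies in $\mathcal V_{2Nn_q}$ once it is expressed through the earliest state in the window. The family $\mathcal L_1$ allows a continuum of integral terms with state-dependent weights, and $\mathcal P_d$ allows arbitrarily many products of up to $d$ such terms.

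For a family $\mathcal F$, let $\underline\xi(\mathcal F)$ be the supremum of the $\xi$ for which $\mathcal F$ contains a strong certificate for $\Phi^\xi$. Let $\bar\xi(\mathcal F)$ be the supremum of the $\xi$ for which it contains any certificate for $\Phi^\xi_{odd}$. Then $\underline\xi(\mathcal F)\le\bar\xi(\mathcal F)$ and $\underline\xi(\mathcal F)\le\xi^*$.

Let $\omega=\pi(\sqrt5-1)/2$ and $\rho=1-\epsilon$, and consider
\begin{equation}
\label{eq:osc}
y_{k+1}=2\rho\cos\omega\;y_k-\rho^2y_{k-1}-\kappa(y_k),
\end{equation}
written as $\va^+=A_0\va-B_0\kappa(C_0\va)$ with $\va=(y_k,y_{k-1})$. {\em Plant I} is (\ref{eq:osc}) with $\kappa=\phi$, so that
\[
G(z)=\frac{z}{z^2-2\rho\cos\omega\;z+\rho^2}.
\]
{\em Plant II} has the state $(\va,\vb,s)\in\mathbb R^5$ and two nonlinearities:
\begin{equation}
\label{eq:two}
\va^+=A_0\vb-B_0\phi_2(s),\quad \vb^+=\va,\quad s^+=\phi_1(C_0\va).
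\end{equation}
Two steps of (\ref{eq:two}) advance $\va$ by one step of (\ref{eq:osc}) with $\kappa=\phi_2\circ\phi_1$, and they preserve the set of states $(\va,0,0)$.

In all statements about these two plants, $\epsilon>0$ is smaller than an absolute constant, and the constants in $O(\cdot)$ and $\asymp$ are absolute. Write
\[
\Lambda_r\triangleq\min\{r\epsilon,\epsilon^{2/3}\}.
\]
Two classical properties of the golden ratio will be used. First, $|\sin s\omega|\ge2/(3s)$ for integers $s\ge1$. Second, for consecutive Fibonacci numbers $F'$ and $F$, the angles $\pi F'/F$ lie on alternate sides of $\omega$ and satisfy
\begin{equation}
\label{eq:fib}
F^{-2}\le|\pi F'/F-\omega|\le\pi F^{-2}.
\end{equation}

\subsection{Hidden Perturbations and Reference Orbits}

The first lemma adapts the adversary argument of information-based complexity~\cite{TWW}. Fix $V\in\mathcal L_r$ and $\phi^0\in\Phi$. Call $\phi$ {\em hidden at} $x$ if the functionals read in evaluating $V(x,\phi^0)$ all vanish on $\phi-\phi^0$.

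\begin{lem}(Hidden cycles)
\label{lem:hide}
Let $x^0,\ldots,x^N=x^0$ be nonzero states, with $N\ge1$. Suppose that for each $j$ some $\phi^j\in\Phi$ is hidden at $x^{j-1}$ and at $x^j$, and drives $x^{j-1}$ to $x^j$ in a positive number of steps. Then $V$ is not a certificate for $\Phi$.
\end{lem}
\noindent{\em Proof:}
If $\phi$ is hidden at $x$, induction on the readings gives $V(x,\phi)=V(x,\phi^0)$. A certificate would therefore satisfy $V(x^j,\phi^0)<V(x^{j-1},\phi^0)$ for every $j$, which is impossible around a cycle. $\square$
\medskip

Such cycles will be constructed with three elementary facts.

(F1) Let $e_{k+1}=2\cos\nu\,e_k-e_{k-1}-f_k$ and $e_{k_1}=e_{k_1-1}=0$, with $0<\nu<\pi$. Then
\[
e_k=-\sum_{k_1\le j<k}f_j\frac{\sin(k-j)\nu}{\sin\nu}.
\]
Hence $e_{k_2}=e_{k_2-1}=0$ if $\sum_{k_1\le j<k_2}f_je^{ij\nu}=0$.

(F2) A continuous complex function $R$ on the closed unit disc with $|R(\alpha)-\alpha|\le1$ has a zero, by Brouwer's theorem.

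(F3) Any $s$ homogeneous linear equations have a solution in $[-1,1]^m$ with at most $s$ entries different from $\pm1$. Every extreme point of the solution set has this property.

For $\epsilon\le\nu-\omega\le1/10$, define
\begin{equation}
\label{eq:g}
g=2\rho\cos\omega-(1+\rho^2)\cos\nu .
\end{equation}
Since $g=2\rho(\cos\omega-\cos\nu)-\epsilon^2\cos\nu$ and $\sin\nu>0.89$ in this range, $\nu-\omega\le g\le3(\nu-\omega)$. With $w_k=\kappa(y_k)-gy_k$, equation (\ref{eq:osc}) becomes
\begin{equation}
\label{eq:forced}
y_{k+1}=(1+\rho^2)\cos\nu\;y_k-\rho^2y_{k-1}-w_k .
\end{equation}
For $\theta_k=\theta_0+k\nu$, it has the {\em reference solution}
\[
\bar y_k=\cos\theta_k,\qquad \bar w_k=(1-\rho^2)\sin\nu\,\sin\theta_k,
\]
and $|\bar w_k|\le2\epsilon$. The next lemma is an instance of the interpolation method of Seiler and Carrasco~\cite{SC}.

\begin{lem}(A periodic solution)
\label{lem:cycle}
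For some $\xi=O(\epsilon^{2/3})$, Plant I has a nonzero periodic solution with a nonlinearity in $\Phi^\xi_{odd}$. The same holds for Plant II with $\xi^2=O(\epsilon^{2/3})$.
\end{lem}
\noindent{\em Proof:}
Take $\nu=\pi F'/F>\omega$ with $F$ as large as possible subject to $3F^3\epsilon\le1$. Then $F\asymp\epsilon^{-1/3}$, and (\ref{eq:fib}) gives $F^{-2}\le g\le3\pi F^{-2}$. Let $\theta_0=\pi/(4F)$. The points $(\cos\theta,(1-\rho^2)\sin\nu\sin\theta)$ with $\theta\in\theta_0+(\pi/F)\mathbb Z$ form a finite set that is symmetric about the origin. The slopes of its chords have modulus at most
\[
2\epsilon\Big|\cot\frac{\theta+\theta'}2\Big|\le2\epsilon\cot\frac{\pi}{4F}\le3F\epsilon\le g .
\]
Its piecewise linear interpolant $\psi$, extended by constants, is thus odd and $g$-Lipschitz. The map $\kappa(y)=gy+\psi(y)$ lies in $\Phi^{2g}_{odd}$ and sustains $\bar y$. For Plant II take $\xi^2=2g$, $\phi_1(y)=\xi y$, and $\phi_2(s)=\kappa(s/\xi)$. $\square$
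\medskip

At smaller slopes the reference solution is cut into blocks, and a different nonlinearity is used on each block. For an integer $r\ge1$, put $M=128r$, $h=2^{-18}/M$, and $\theta_0=0$, and assume that
\begin{equation}
\label{eq:H}
\nu\in\pi\mathbb Q,\qquad \frac{12\epsilon}{h}\le\nu-\omega\le\frac1{100M^2}.
\end{equation}
Let $N$ be a positive integer with $N\nu\in2\pi\mathbb Z$. An index $k$ is {\em regular} if $|\sin2\theta_k|\ge2^{-8}$, in which case $|\bar y_k|\ge2^{-9}$.

\begin{lem}(Separated blocks)
\label{lem:blocks}
Under (\ref{eq:H}), $\{0,\ldots,N-1\}$ can be partitioned into blocks of consecutive integers with the following properties. Each block has a length $m\in[M,2M]$ and at most $m/16$ irregular indices. If $j\ne k$ lie in one block and $j$ is regular, then $\big||\bar y_j|-|\bar y_k|\big|\ge16h$.
\end{lem}
\noindent{\em Proof:}
For $1\le s\le4M$,
\begin{equation}
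\label{eq:dio}
|\sin s\nu|\ge\frac2{3s}-s(\nu-\omega)\ge\frac1{2s}.
\end{equation}
Call $s$ critical if $|\sin s\nu|<1/(16M)$. The integers $0$ and $2N$ are critical, and by (\ref{eq:dio}) distinct critical integers differ by more than $4M$. The points $\lceil s/2\rceil$ with $s\in[0,2N]$ critical are therefore at least $2M$ apart. Cut at these points, and subdivide into blocks $[k_1,k_2)$ with lengths in $[M,2M]$.

For distinct $j,k$ in such a block, $k_1<\lceil(j+k)/2\rceil<k_2$, so $j+k$ is not critical. Together with (\ref{eq:dio}), this shows that both factors in
\[
|\bar y_j^2-\bar y_k^2|=|\sin(\theta_j+\theta_k)|\,|\sin(\theta_j-\theta_k)|
\]
are at least $1/(16M)$. Their sum is at least $|\sin2\theta_j|$, so one of them is at least $2^{-9}$ when $j$ is regular. The product is then at least $32h$, which proves the separation.

If $j$ and $k$ are both irregular, then $|\sin2(j-k)\nu|<2^{-7}$, and (\ref{eq:dio}) gives $|j-k|>32$. A block thus has at most $m/32+1\le m/16$ irregular indices. $\square$

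\begin{lem}(Exact steering)
\label{lem:steer}
Assume (\ref{eq:H}), and fix a block $[k_1,k_2)$ of length $m$. Let $u_k,b_k,v_k(\alpha)\in[-1,1]$, where $v_k$ is continuous on the disc $|\alpha|\le1$. Suppose that $\sum b_ke^{i\theta_k}=0$ over the block, and that $|u_k|=1$ for all but at most $m/8$ of its indices. Start (\ref{eq:forced}) at $(\bar y_{k_1},\bar y_{k_1-1})$ with
\begin{equation}
\label{eq:w}
w_k=8\epsilon\big[b_k+u_k^2\re(\alpha e^{-i\theta_k})\big]+gv_k(\alpha)e_k,
\end{equation}
where $e_k=y_k-\bar y_k$. Then $|e_k|\le h$ throughout the block, and for some $\alpha$ the solution reaches $(\bar y_{k_2},\bar y_{k_2-1})$ at time $k_2$.
\end{lem}
\noindent{\em Proof:}
The error satisfies the recursion in (F1) with
\begin{align*}
f_k&=8\epsilon\big[b_k+u_k^2\re(\alpha e^{-i\theta_k})\big]+\eta_k,\\
\eta_k&=-\bar w_k+gv_ke_k+(1-\rho^2)(\cos\nu\;e_k-e_{k-1}).
\end{align*}
Condition (\ref{eq:H}) implies $m(g+4\epsilon)\le1/80$ and $40m\epsilon\le h$. As long as the errors are at most $40m\epsilon$, one has $|\eta_k|\le5\epsilon/2$ and $|f_k|\le20\epsilon$, and (F1) gives the same bound for the next error. Hence $|e_k|\le40m\epsilon$ throughout.

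Let $R(\alpha)=(4m\epsilon)^{-1}\sum f_ke^{i\theta_k}$. Since $2\re(\alpha e^{-i\theta})e^{i\theta}=\alpha+\bar\alpha e^{2i\theta}$ and $|\sum e^{2i\theta_k}|\le1/\sin\nu\le2$,
\[
|R(\alpha)-\alpha|\le\frac2m+\frac14+\frac58<1 .
\]
The second term accounts for the indices with $|u_k|<1$, and the third for $\eta_k$. Apply (F2) and (F1). $\square$
\medskip

The matching certificates come from classical first-order averaging. Identify $\va=(y_k,y_{k-1})$ with the complex number $y_k+i(\rho y_{k-1}-\cos\omega\,y_k)/\sin\omega$. Then (\ref{eq:osc}) reads
\begin{equation}
\label{eq:cx}
\va^+=e^{i\omega}\big(\rho\va+i\kappa(\re\va)/\sin\omega\big).
\end{equation}

\begin{lem}(Averaging)
\label{lem:avg}
Let $L$ be $1$ or twice a Fibonacci number, with $L^3\epsilon\le1$. Let $\kappa$ and $\tilde\kappa$ vanish at zero, be $4K$-Lipschitz, and satisfy $\kappa(y)-\tilde\kappa(y)=O(K|y|/L)$. Define
\begin{align*}
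S(\va)&=\frac{2\rho}{\sin\omega}\,\tilde\kappa(\re\va)\,\im\va,\\
U(\va)&=\sum_{j=0}^{L-2}\Big(1-\frac{j+1}L\Big)S(e^{ij\omega}\va),
\end{align*}
and $W=|\va|^2+U$. If $K=cL\epsilon$ for a sufficiently small absolute constant $c$, then $|U|\le|\va|^2/2$ and $W(\va^+)-W(\va)\le-\epsilon|\va|^2/2$ along (\ref{eq:cx}).
\end{lem}
\noindent{\em Proof:}
Termwise estimation gives
\begin{equation}
\label{eq:Ulip}
U(\va)-U(\va')=O\big(LK(|\va|+|\va'|)\,|\va-\va'|\big),
\end{equation}
and $LK\le c$, which bounds $U$. The weights are chosen so that
\[
S(\va)+U(e^{i\omega}\va)-U(\va)=\frac1L\sum_{j=0}^{L-1}S(e^{ij\omega}\va).
\]
The function $\theta\mapsto S(e^{i\theta}\va)$ has mean zero and Lipschitz constant $O(K|\va|^2)$. For $L=2F$, replacing $\omega$ by $\pi F'/F$ moves each angle $j\omega$ by at most $2\pi/F$, and the new angles cover $F$ or $2F$ equally spaced points uniformly. The right side is therefore $O(K|\va|^2/L)$, as is also clear for $L=1$.

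By (\ref{eq:cx}), $|\va^+-e^{i\omega}\va|=O((\epsilon+K)|\va|)$ and
\[
|\va^+|^2=\rho^2|\va|^2+S(\va)+O\big((K/L+K^2)|\va|^2\big).
\]
With (\ref{eq:Ulip}), these estimates yield
\[
W(\va^+)-W(\va)\le\big[-\epsilon+O\big(K/L+LK(\epsilon+K)\big)\big]|\va|^2 .
\]
The error term is $O(c\epsilon)$ because $L^3\epsilon\le1$. $\square$
\medskip

Let $L_r$ be the largest $L$ allowed in Lemma~\ref{lem:avg} with $4L-3\le r$. Consecutive allowed values differ by a factor of at most two, so $L_r\epsilon\asymp\Lambda_r$.

\subsection{Lyapunov Functions with Values and Integrals of the Nonlinearity}

\begin{stab}
\label{th:values}
For Plant I and every $r\ge1$,
\[
\underline\xi(\mathcal V_r)\asymp\bar\xi(\mathcal V_r)\asymp\min\{r\epsilon,\epsilon^{2/3}\},\qquad \xi^*\asymp\epsilon^{2/3}.
\]
\end{stab}
\noindent{\em Proof:}
Lemma~\ref{lem:avg} with $L=L_r$ and $\tilde\kappa=\kappa=\phi$ gives a strong certificate for $\Phi^{cL\epsilon}$ that reads $L-1\le r$ values. Taking $r$ large and using Lemma~\ref{lem:cycle} gives the order of $\xi^*$. Lemma~\ref{lem:cycle} also gives $\bar\xi(\mathcal V_r)=O(\epsilon^{2/3})$, which suffices unless $r^3\epsilon$ is below a small absolute constant. In that case, choose $\nu$ satisfying (\ref{eq:H}) with $\nu-\omega\le13\epsilon/h$, so that $g=O(r\epsilon)$. It remains to show that no $V\in\mathcal V_r$ is a certificate for $\Phi^{2g}_{odd}$.

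Take $\phi^0(y)=gy$ and fix a block. For each regular $k$ in it, let $B_k$ be the odd bump defined in the Appendix. By Lemma~\ref{lem:blocks}, these bumps have disjoint supports, and $B_j(y)=0$ whenever $|y-\bar y_k|\le h$ for an index $k\ne j$ of the block.

Evaluating $V(\cdot,\phi^0)$ at the two end states of the block involves at most $2r$ points $s$. Put $u_k=1$ if $k$ is regular and the support of $B_k$ contains none of these points, and $u_k=0$ otherwise. At most $m/16+2r\le m/8$ of the $u_k$ vanish. For $|\alpha|\le1$, define
\[
\phi(y)=gy+8\epsilon\sum_ku_k\re(\alpha e^{-i\theta_k})B_k(y).
\]
The added term has Lipschitz constant at most $12\epsilon/h\le g$, so $\phi\in\Phi^{2g}_{odd}$. Both $B_k$ and its primitive vanish outside the support of $B_k$, so $\phi$ is hidden at both end states. Within distance $h$ of the reference solution, $\phi$ produces the input (\ref{eq:w}) with $b_k=v_k=0$. By Lemma~\ref{lem:steer}, some $\alpha$ makes it drive the first end state to the second. The blocks close up after $N$ steps, and Lemma~\ref{lem:hide} applies. $\square$

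\begin{rem}
\label{rem:affine}
The certificate $W$ used above is affine in $\phi$, so it lies in $\mathcal L_1\cap\mathcal P_1$ for every $L$. One well-chosen functional therefore comes within a constant factor of $\xi^*$ for Plant I. The remaining theorems show that this is not true of all plants.
\end{rem}

\subsection{Lyapunov Functions with Arbitrary Linear Functionals}

\begin{stab}
\label{th:linear}
For Plant II and every $r\ge1$,
\[
\underline\xi(\mathcal V_r)^2\asymp\bar\xi(\mathcal L_r)^2\asymp\min\{r\epsilon,\epsilon^{2/3}\},\qquad \xi^*\asymp\epsilon^{1/3}.
\]
\end{stab}
\noindent{\em Proof:}
Apply Lemma~\ref{lem:avg} with $L=L_r$, $K=\xi^2=cL\epsilon$, and $\tilde\kappa=\kappa=\phi_2\circ\phi_1$. With $Y=|\vb|^2+s^2/\xi^2$ and $\va^+$ given by (\ref{eq:two}), let
\begin{equation}
\label{eq:V2}
V=W(\va)+|\va^+|^2+U(A_0\vb)+\epsilon Y/8 .
\end{equation}
This function reads $4L-3\le r$ values. Since $|\va^+-A_0\vb|=O(K\sqrt Y)$, (\ref{eq:Ulip}) gives
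\[
U(A_0\vb)-U(\va^+)=O(LK^2Y)=O(c^2\epsilon Y).
\]
For small $c$, therefore, $V=W(\va)+W(\va^+)+V_0$ with $\epsilon Y/16\le V_0\le3\epsilon Y/16$. Two steps of (\ref{eq:two}) decrease $W(\va)$ by at least $\epsilon|\va|^2/2$, and $Y^+\le2|\va|^2$. Hence
\[
\Delta V\le-\epsilon|\va|^2/8-\epsilon Y/16,
\]
and $V$ is a strong certificate.

By Lemma~\ref{lem:cycle} and the inclusion $\mathcal V_r\subset\mathcal L_r$, it remains to bound $\bar\xi(\mathcal L_r)$ when $r^3\epsilon$ is small. Choose $\nu$ as in the preceding proof. Let $V\in\mathcal L_r$, $\xi=2\sqrt g$, and $\phi^0_1(y)=\phi^0_2(y)=\sqrt g\,y$. On a given block, let $u_k\in[-1,1]$ vanish at the irregular indices, and put $v_k=u_k\re(\alpha e^{-i\theta_k})$ with $|\alpha|\le1$. With $B_k$ and $T_k$ from the Appendix, define
\begin{align*}
\phi_1(y)&=\sqrt g\,\Big(y+\frac{8\epsilon}g\sum_ku_kB_k(y)\Big),\\
\phi_2(\sqrt g\,t)&=g\Big(t+\sum_kv_kT_k(t)\Big).
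\end{align*}
Both added terms in parentheses are odd and $1$-Lipschitz, so $\phi\in\Phi^\xi_{odd}$. Since $8\epsilon/g\le h$, for $y=\bar y_k+e$ with $|e|\le h$ one has
\[
\phi_2(\phi_1(y))-gy=8\epsilon u_k+v_k(ge+8\epsilon u_k).
\]
This is (\ref{eq:w}) with $b_k=u_k$.

A linear functional of $\phi-\phi^0$ has the form
\[
\lambda_0(u)+\lambda_1(u)\re\alpha+\lambda_2(u)\im\alpha
\]
with each $\lambda_j$ linear. Thus $6r$ linear equations on $u$ make $\phi$ hidden, for every $\alpha$, at the two end states $(\va,0,0)$ of the block. Two more equations give $\sum u_ke^{i\theta_k}=0$. By (F3), there is a solution with $|u_k|=1$ for all but at most $m/16+6r+2\le m/8$ indices. Lemmas~\ref{lem:steer} and~\ref{lem:hide} show that $V$ is not a certificate, and $\xi^2=4g=O(r\epsilon)$. $\square$

\subsection{Lyapunov Functions Polynomial in the Nonlinearities}

A member of $\mathcal P_d$ can involve infinitely many functionals, so Lemma~\ref{lem:hide} is not available. The next proof averages over the scale of the signal passed from $\phi_1$ to $\phi_2$.

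\begin{stab}
\label{th:degree}
For Plant II and every $d\ge2$,
\[
\underline\xi(\mathcal P_d)^2\asymp\bar\xi(\mathcal P_d)^2\asymp\min\{d\epsilon,\epsilon^{2/3}\}.
\]
\end{stab}
\noindent{\em Proof:}
Let $L=L_d$ and $K=\xi^2=cL\epsilon$. Let $J$ be the Jackson kernel, that is, $(\sin(Lt/2)/\sin(t/2))^4$ normalized to have integral one over $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $2L-2$ with $\int_{-\pi}^\pi|t|J(t)\,dt=O(1/L)$~\cite[Ch.~7]{DL}. Put $\tilde\kappa(0)=0$, and for $y\ne0$ let
\begin{align*}
\vartheta(y)&=\arccos\frac{\phi_1(y)}{2\xi y}\in[\pi/3,\pi/2],\\
\tilde\kappa(y)&=\int_{-\pi}^\pi J(t)\,\phi_2\big(2\xi y\cos(\vartheta(y)-t)\big)\,dt .
\end{align*}
The integral is an even trigonometric polynomial in $\vartheta$. It is thus a polynomial of degree at most $2L-2$ in $\phi_1(y)$, with coefficients linear in $\phi_2$. The moment bound gives $\tilde\kappa(y)-\phi_2(\phi_1(y))=O(K|y|/L)$. Also $|\vartheta'(y)|\le1/|y|$ almost everywhere, so $\tilde\kappa$ is $4K$-Lipschitz. With this $\tilde\kappa$, the function (\ref{eq:V2}) is a strong certificate of degree at most $\max\{2,2L-1\}\le d$.

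For the upper bound, Lemma~\ref{lem:cycle} suffices unless $d\epsilon$ is below a small absolute constant. In that case, take $r=1$ in (\ref{eq:H}), so that $h=2^{-25}$, and choose $12d\epsilon/h\le\nu-\omega\le13d\epsilon/h$. Apply Lemma~\ref{lem:steer} on each block with $b_k=v_k=0$ and with $u_k$ the indicator of the regular indices. Since $|y_k|\ge2^{-10}$ at those indices, the result is a periodic solution of (\ref{eq:forced}), with nonzero states $\va_k$, such that
\begin{equation}
\label{eq:ltv}
|w_k|\le2^{13}\epsilon|y_k|\le\frac{g}{20d}|y_k| .
\end{equation}

Let $\tau=1/(2d+1)$ and $\Omega=2\pi/\tau$, so that $1+\Omega\le20d$. Define maps vanishing at zero by
\begin{align*}
\phi_1^\sigma(y)&=\sqrt g\,e^\sigma y,\\
\phi_2^\sigma(s)&=\sqrt g\,e^{-\sigma}s\Big(1+\frac{\cos(\Omega\ln|s|)}{20d}\Big).
\end{align*}
For $0\le\sigma\le1$, $\phi^\sigma$ lies in $\Phi^\xi_{odd}$ with $\xi=3\sqrt g$. The composition
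\[
\kappa^\sigma(y)=gy\Big(1+\frac{\cos(\Omega\sigma+\Omega\ln|\sqrt g\,y|)}{20d}\Big)
\]
has period $\tau$ in $\sigma$. By (\ref{eq:ltv}), each $k$ admits a $\sigma_k$ with $\kappa^{\sigma_k}(y_k)=gy_k+w_k$.

Suppose that $V\in\mathcal P_d$ is a certificate for $\Phi^\xi_{odd}$. Then $V(x,\phi^\sigma)=\sum_{|j|\le d}c_j(x)e^{j\sigma}$. Let $\mu$ be the convolution of the $2d+1$ functions $e^{-j\sigma}1_{[0,\tau)}(\sigma)$, $|j|\le d$. This exponential B-spline~\cite{UB} is positive on $(0,1)$ and zero elsewhere. For each $|j|\le d$, the function $e^{j\sigma}\mu(\sigma)$ is the convolution of $1_{[0,\tau)}$ with an integrable function, so the sum of its translates by $\tau\mathbb Z$ is constant. Consequently
\[
\bar V(x)=\sum_{t\in(\sigma+\tau\mathbb Z)\cap(0,1)}\mu(t)\,V(x,\phi^t)
\]
does not depend on $\sigma$. Taking $\sigma=\sigma_k$ gives $\bar V(\va_{k+1},0,0)<\bar V(\va_k,0,0)$ for every $k$, which contradicts periodicity. Hence $\bar\xi(\mathcal P_d)^2\le9g=O(d\epsilon)$. $\square$

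\subsection{Discrete-time Lur'e Systems with a Single Nonlinearity}

When $\phi$ is not required to be odd, its two halves can play the roles of $\phi_1$ and $\phi_2$.

\begin{stab}
\label{th:single}
Let $0<\xi\le1$ and $r,d\ge1$. In each of the following cases there is a system (\ref{eq:sys}) with $n_q=1$ that is globally asymptotically stable for every $\phi\in\Phi^1$, but has no certificate for $\Phi^\xi$ in $\mathcal F$:

(a) $\mathcal F=\mathcal L_r$ and $n=24r+2$;

(b) $\mathcal F=\mathcal P_d$ and $n=4$.
\end{stab}
\noindent{\em Proof:}
Let $\ell=24r$ in case (a) and $\ell=2$ in case (b). In this proof $a=\xi/2$, $g=a/(1-a/2)$, and $\nu=(\pi+\delta)/\ell$. The positive parameters $h,\tau,\delta,\gamma$ are chosen in that order, each sufficiently small given the earlier ones, with $\pi/(16\ell\delta)$ an integer. Implied constants may depend on $\xi$, $r$, and $d$. The system is
\begin{align*}
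y_{k+1}&=(2\cos\nu+\gamma g)y_k-(1-\gamma\tau)y_{k-1}-\gamma\phi_k,\\
q_k&=y_k-\phi_{k-\ell}/2,\qquad \phi_k=\phi(q_k),
\end{align*}
with state $(y_k,y_{k-1},\phi_{k-1},\ldots,\phi_{k-\ell})$. Its matrix $A$ is Schur for small $\gamma$.

{\em Step 1: Stability.}
The O'Shea-Zames-Falb criterion~\cite{OY,WB} gives global asymptotic stability for all $\phi\in\Phi^1$ if $\re[\Pi(1+G)]>0$ on the unit circle for some $\Pi=\pi_0-\sum_{j\ge1}\pi_jz^{-j}$ with $\pi_j\ge0$ and $\sum_{j\ge1}\pi_j<\pi_0$. Here $G=G_s+w/2$, where $w=z^{-\ell}$ and
\[
1/G_s(e^{it})=2(\cos t-\cos\nu)/\gamma-g-\tau e^{-it}.
\]
The multiplier
\[
\Pi=\delta^2+\frac{1-w^2}{1-w^2/4}=1+\delta^2-3\sum_{j\ge1}4^{-j}w^{2j}
\]
is admissible. On the unit circle, $\re[(1-w^2)(1-\bar w/2)]=1-\re w^2\ge0$, so $\re[\Pi(1+w/2)]\ge\delta^2/2$.

For $0<t<\pi$, $G_s(e^{it})$ lies on the circle through the origin with center $-i/(2\tau\sin t)$. Therefore
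\[
\re(\Pi G_s)\ge-\frac{|\Pi|-\im\Pi}{2\tau\sin t}.
\]
At $t=\nu$ one has $\Pi=8i\delta/3+O(\delta^2)$, so the numerator is $O(\delta^3)$. For small $\delta$, the bound exceeds $-\delta^2/4$ on a neighborhood of $\nu$ that is independent of $\gamma$. On the rest of $[0,\pi]$, $G_s\to0$ uniformly as $\gamma\to0$. The criterion is thus satisfied.

{\em Step 2: The nonlinearities.}
For $\vartheta\in\{\pi/(8\ell),\pi/(4\ell)\}$, let
\[
S_\vartheta=\{\vartheta+j\pi/\ell:0\le j<\ell\},
\]
and call these $2\ell$ angles {\em sites}. The numbers $|\cos\theta|$ at the sites are distinct and lie in $(0,1)$. Put $Q_\theta=\cos\theta/(1-a/2)$, and let $\phi=\Psi'$ with
\[
\Psi(q)=\frac{aq^2}2+h^2\sum_{\theta}\sum_\pm E_\theta^\pm\Big(\frac{q\mp Q_\theta}h\Big).
\]
Each site has a parameter $u=u_\theta\in[-u_0,u_0]$, and in case (a) also $v=v_\theta\in[-u_0,u_0]$. With $Z_0$, $Z$, and $\chi$ from the Appendix, set
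\begin{align*}
E^+_\theta(X)&=Z_0(X)+uX\chi(X),\\
E^-_\theta(X)&=Z_0(X)+vX\chi(X)&&\text{in (a)},\\
E^-_\theta(X)&=Z(X)+\tfrac a2(uX+u^2/4)\chi(X)&&\text{in (b)}.
\end{align*}
Fix $u_0\in(0,c_0]$, depending only on $a$, so small that $|(E^\pm_\theta)''|\le a$. The spacing in the definition of $Z$ is $\Delta=u_0/(100d^2)$. For small $h$, the supports of the added terms are disjoint and avoid zero, so $\phi\in\Phi^\xi$.

For each $y$, the contraction principle gives a unique solution of
\[
\hat\phi(\pm y)=\phi(q_\pm),\qquad q_\pm=\pm y-\hat\phi(\mp y)/2 .
\]
The map $\hat\phi$ is smooth and $2$-Lipschitz, and $\hat\phi(y)=gy+O(h)$. Define
\[
H(y)=\Psi(q_+)+\Psi(q_-)+\hat\phi(y)\hat\phi(-y)/2-gy^2 .
\]
Differentiation gives $H'(y)=\hat\phi(y)-\hat\phi(-y)-2gy$. If $\pm y/(1-a/2)$ avoid the supports of the added terms, then $q_\pm=\pm y/(1-a/2)$ and $H(y)=0$. Thus $H$ vanishes outside $O(h)$-neighborhoods of the points $\pm\cos\theta$ with $\theta$ a site, and $H=O(h^2)$.

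At $y=\cos\theta$ the solution is
\begin{align*}
\hat\phi(y)&=gy+hu,&q_-&=-Q_\theta-hu/2,\\
\hat\phi(-y)&=-gy+hv,&q_+&=Q_\theta-hv/2,
\end{align*}
where $v$ stands for $Z'(-u/2)$ in case (b). Substitution gives $H(\cos\theta)=h^2\Theta_\theta$, with
\[
\Theta_\theta=-uv/2\ \text{ in (a)},\qquad \Theta_\theta=Z(-u/2)\ \text{ in (b)}.
\]
Call a site {\em idle} if $u=v=0$ in case (a), or $u\in2\Delta\mathbb Z$ in case (b). At an idle site, $\Theta_\theta=0$, and $\phi$ is constant and equal to $-g\cos\theta$ within distance $c_0\Delta h$ of $q_-$.

{\em Step 3: Transfers between two states.}
Let $x_\vartheta$ be the state with $y_0=\cos\vartheta$, $y_{-1}=\cos(\vartheta-\nu)$, and $\phi_{j-\ell}=-g\cos(\vartheta+j\pi/\ell)$ for $0\le j<\ell$. Let $\vartheta'$ be the other of the two angles, and let $T\in(0,2\pi)$ be congruent to $\vartheta'-\vartheta$ modulo $2\pi$. Assume that all sites in $S_{\vartheta'}$ are idle.

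Run the system from $x_\vartheta$ for $m=\ell T/\delta$ steps, and put $\theta_k=\vartheta+k\nu$. Since $T/\delta$ is an even integer, $\theta_m\equiv\vartheta'$ modulo $2\pi$. The error $e_k=y_k-\cos\theta_k$ satisfies (F1) with $f_k=\gamma(\phi_k-gy_k-\tau y_{k-1})$. For small $\gamma$, $|e_k|\le\delta$ for all $k\le m$, uniformly in $\phi\in\Phi^1$. The quantities $\eta_k=|\phi_k-\hat\phi(\cos\theta_k)|$ then satisfy $\eta_k\le\eta_{k-\ell}/2+2\delta$, so
\begin{equation}
\label{eq:track}
\eta_k=O(\delta+2^{-k/\ell}).
\end{equation}
During the last $\ell$ steps, $q_k$ is therefore within $O(\delta)$ of the successive points $q_-$ of the sites in $S_{\vartheta'}$. As these sites are idle, for small $\delta$ the last $\ell$ coordinates of the final state agree exactly with those of $x_{\vartheta'}$. By (F1), the final state is $x_{\vartheta'}$ whenever
\[
\Sigma\triangleq2\delta\sum_{k=0}^{m-1}(\phi_k-gy_k-\tau y_{k-1})e^{i\theta_k}=0 .
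\]

The sum $\Sigma$ is continuous in the site parameters. For $k=\ell s+j$ with $0\le j<\ell$, one has $\theta_k=\vartheta+j\pi/\ell+s\pi+s\delta+O(\delta)$. Pairing each even $s$ with $s+1$ and using (\ref{eq:track}) turns $\Sigma$ into a Riemann sum:
\[
\Sigma=\sum_{\theta\in S_\vartheta}\int_\theta^{\theta+T}H'(\cos t)e^{it}\,dt+O(\tau+\delta).
\]
The function $H(\cos t)$ is $O(h^2)$, and within the range of integration it is supported on a set of length $O(h)$ away from the zeros of $\sin t$. It vanishes at the upper limits, since these are idle sites modulo $2\pi$. Integration by parts against $e^{it}/\sin t$ gives
\begin{equation}
\label{eq:Sigma}
\frac{\Sigma}{h^2}=\sum_{\theta\in S_\vartheta}\Theta_\theta\frac{e^{i\theta}}{\sin\theta}+O\Big(h+\frac{\tau+\delta}{h^2}\Big).
\end{equation}
The error is uniform in the site parameters. It can therefore be made as small as desired by a choice of plant that does not depend on $V$.

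{\em Step 4: Case (a).}
Given $V\in\mathcal L_r$, let $\phi^0$ correspond to zero site parameters. Then $\phi-\phi^0$ is linear in those parameters. For $\theta\in S_\vartheta$ and $|\alpha|\le1$, put
\[
u_\theta=u_0t_\theta,\qquad v_\theta=u_0t_\theta\sin\theta\,\re(\alpha e^{-i\theta}).
\]
As in Theorem~\ref{th:linear}, $6r$ linear equations on $t\in[-1,1]^\ell$ make $\phi$ hidden at $x_\vartheta$ and $x_{\vartheta'}$ for every $\alpha$. By (F3), all but at most $6r=\ell/4$ of the $t_\theta$ can be taken to be $\pm1$. Since $\sum_{\theta\in S_\vartheta}e^{2i\theta}=0$, (\ref{eq:Sigma}) shows that $-4\Sigma/(\ell u_0^2h^2)$ differs from $\alpha$ by at most $1/2$ plus an arbitrarily small error. By (F2), $\Sigma=0$ for some $\alpha$. This holds for both choices of $\vartheta$, so Lemma~\ref{lem:hide} applies.

{\em Step 5: Case (b).}
The map $\phi$ is quadratic in $u\in[-u_0,u_0]^4$. If $V\in\mathcal P_d$ is a certificate, then
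\[
P(u)=V(x_\vartheta,\phi)-V(x_{\vartheta'},\phi)
\]
is a polynomial of degree at most $2d$. Consider any axis-parallel subcube of side $4\Delta$. Each of its coordinate intervals contains an idle value. It also contains values at which $Z(-u_\theta/2)$ equals $\Delta^2\max Z_0>0$ and $\Delta^2\min Z_0<0$.

Fix idle values at the sites in $S_{\vartheta'}$, and express (\ref{eq:Sigma}) in the real basis $e^{i\theta}/\sin\theta$, $\theta\in S_\vartheta$. The Poincar\'e-Miranda theorem gives a zero of $\Sigma$ in the subcube, and $P>0$ at that zero. Exchanging $\vartheta$ and $\vartheta'$ gives a point of the same subcube with $P<0$.

By Markov's inequality, however, $P$ varies over the subcube by at most $(64d^2\Delta/u_0)\max|P|<\max|P|$, where the maximum is over the whole cube. Hence $P$ cannot change sign on a subcube that contains a maximizer of $|P|$. This contradiction completes the proof. $\square$

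\begin{rem}(Filter states)
The families considered here consist of functions of the plant state and the nonlinearity. They do not include storage functions with additional filter states of infinite memory. Step 1 shows that a causal multiplier with such states can outperform all of $\mathcal L_r$, or all of $\mathcal P_d$, by any factor.
\end{rem}

\section{Comparison of Stability Margins}

Table~\ref{tbl} collects the orders established above. The first row uses the constructions with $L=1$, which have the form (\ref{eq:KB}). The entries for $\mathcal L_r$ and $\mathcal P_d$ on Plant I follow from Remark~\ref{rem:affine} and Lemma~\ref{lem:cycle}. The constants in the proofs are large and have not been optimized.

\begin{table}[h]
\caption{Order of the Largest Certifiable Slope, With or Without Oddness\label{tbl}}
\begin{center}
\begin{tabular}{|r|cc|}
\hline
Family & Plant I & Plant II\\
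\hline
Function (\ref{eq:KB}) & $\epsilon$ & $\epsilon^{1/2}$\\
$\mathcal V_r$ & $\Lambda_r$ & $\Lambda_r^{1/2}$\\
$\mathcal L_r$ & $\epsilon^{2/3}$ & $\Lambda_r^{1/2}$\\
$\mathcal P_d$, $d\ge2$ & $\epsilon^{2/3}$ & $\Lambda_d^{1/2}$\\
\hline
Stability margin & $\epsilon^{2/3}$ & $\epsilon^{1/3}$\\
\hline
\end{tabular}
\end{center}
\end{table}

For Plant I, $1/G(e^{i\nu})=-g+i(1-\rho^2)\sin\nu$ at every frequency, with $g$ given by the formula (\ref{eq:g}). The margin of the circle criterion is therefore asymptotic to $4\epsilon\sin\omega$. On this plant, a valid test based on (\ref{eq:KB}) improves on the circle criterion by at most a constant factor, and falls short of the stability margin by a factor of order at least $\epsilon^{-1/3}$. Any strictly decreasing function of a finite window, including that of~\cite{Kha}, needs a window of order at least $\epsilon^{-1/3}$ to come within a constant factor.

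The same orders hold if the sector bound is $\xi$ and the slope bound is a fixed multiple $\mu\ge\xi$ of it, as in the examples of~\cite{KB}. Indeed, that class lies between $\Phi^\xi$ and $\Phi^\mu$.

\begin{rem}
The upper bounds constrain tests that do imply $\Delta V<0$. The condition for odd nonlinearities printed in~\cite{KB} is not of this kind, because the first of its two oddness inequalities fails when $q_{k+1}=q_k$ and $\phi(q_k)\ne0$. For instance, the value $2.5576$ reported there for Example 1 exceeds the gain $0.979/0.4=2.4475$, at which the linear loop has a pole at $z=1$. No result of~\cite{KB} is used in the proofs above.
\end{rem}

\section{Conclusions}

No fixed number of values, integrals, or linear functionals of the nonlinearity, and no fixed polynomial degree in it, brings a Lyapunov function of the plant state within a constant factor of the stability margin for all discrete-time Lur'e systems. On two explicit plants, the certifiable loop gain grows linearly with the number of readings, and on the second also with the degree, until it reaches the order of the true margin. Neither oddness nor exact verification of the decrease condition changes these rates. Whether Theorem~\ref{th:single} holds for odd nonlinearities, and whether its part (a) holds at a fixed plant order, are left open.

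\appendices
\section{Auxiliary Functions for the Proofs of Theorems \ref{th:values}, \ref{th:linear}, and \ref{th:single}}

Let $\beta$ be the even piecewise linear function with values $1,1,0,-3/2,0$ at $0,1,2,3,4$. Let $\zeta$ be the odd piecewise linear function with values $0,2,0$ at $0,2,4$. Both vanish outside $[-4,4]$, and $\int\beta=0$. For a regular index $k$, define
\begin{align*}
B_k(y)&\triangleq\beta\Big(\frac{y-\bar y_k}h\Big)-\beta\Big(\frac{y+\bar y_k}h\Big),\\
T_k(y)&\triangleq h\zeta\Big(\frac{y-\bar y_k}h\Big)+h\zeta\Big(\frac{y+\bar y_k}h\Big).
\end{align*}
These functions are odd, are supported where $\big||y|-|\bar y_k|\big|\le4h$, and have Lipschitz constants $3/(2h)$ and $1$. Moreover, $B_k(y)=1$ for $|y-\bar y_k|\le h$, and $T_k(y)=y-\bar y_k$ for $|y-\bar y_k|\le2h$.

For Theorem~\ref{th:single}, let $\chi$ be a smooth compactly supported function equal to one on $[-1,1]$. Let $Z_0$ be a smooth function supported in $(-1/2,1/2)$ that takes both signs and satisfies
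\[
|Z_0''|\le a,\qquad Z_0(X)=-aX^2/2\ \text{ for }|X|\le c_0,
\]
for some $c_0\in(0,1/2)$. To obtain one, take a smooth odd $a$-Lipschitz function of small support that equals $-aX$ near zero and has integral zero over $[0,\infty)$. Integrate it from zero, and add a small positive bump with disjoint support. Finally,
\[
Z(X)\triangleq\Delta^2\sum_{|j|\le1/(2\Delta)}Z_0(X/\Delta-j).
\]
This function is supported in $[-1,1]$, with $|Z'|\le a\Delta$ and $|Z''|\le a$.

\end{document}
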